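# An inequality for spanning collections of graphs whose union excludes an apex minor

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ graphs on a common set of $r$ vertices, whose union $G$ is connected and has $m$ edges. Let $\beta$ count the minimal subcollections with a connected union, and let $\alpha$ count the maximal subcollections with a disconnected union. The polymatroid inequality of Boros, Elbassioni, Gurvich and Khachiyan gives $\alpha\le(n\beta)^{\log(r-1)}$. We ask whether the structure of $G$ can make this bound polynomial. We prove that $\alpha\le 12r^2\beta$ if $G$ is planar, that $\alpha\le 2^{g+1}m^2\beta$ if $G$ has Euler genus $g$, and that $\alpha\le r^{O(1)}\beta^2$ if $G$ excludes a fixed apex graph as a minor. For unrestricted $G$, the exponent $\log(r-1)$ is optimal up to a constant factor.

As an application, when $G$ excludes a fixed apex minor, generating the minimal connected subcollections reduces in polynomial time to hypergraph dualization. For unrestricted $G$ there is no such reduction, unless the Exponential Time Hypothesis fails.

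*Key words:* apex graph, dualization, graph minor, incremental algorithm, planar graph, polymatroid function, spanning collection.

## 1 Introduction

### 1.1 Main results

Let $E_1,\dots,E_n$ be the edge sets of simple graphs on a vertex set $R$ of size $r\ge2$. Put $V=\{1,\dots,n\}$, and write $E(X)=\bigcup_{i\in X}E_i$ for $X\subseteq V$. We call $X$ *spanning* if $(R,E(X))$ is connected. The graph $G=(R,E)$ with $E=E(V)$ is the *host* of the collection. We assume that it is connected, and put $m=|E|$. The sets $E_i$ may overlap, and $n$ may be exponential in $r$.

Let $\mathcal B$ be the family of minimal spanning sets and $\mathcal A$ the family of maximal non-spanning sets. Put $\alpha=|\mathcal A|$ and $\beta=|\mathcal B|$. For a hypergraph $\mathcal H\subseteq2^V$, let $\mathcal I(\mathcal H)$ denote the family of maximal sets containing no member of $\mathcal H$. Thus $\mathcal A=\mathcal I(\mathcal B)$.

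Subtracting the number of components of $(R,E(X))$ from $r$ gives a polymatroid function of $X$, with range $t=r-1$. Boros, Elbassioni, Gurvich and Khachiyan [1, Theorem 2 and Section 2.6] therefore obtain

$$|\mathcal A\cap\mathcal I(\mathcal H)|\le(n|\mathcal H|)^{\log t}\tag{1}$$

for every non-empty family $\mathcal H$ of spanning sets. Logarithms are binary. The choice $\mathcal H=\mathcal B$ bounds $\alpha$ in terms of $\beta$.

If the host is a tree, spanning sets are set covers, and the linear bound $\alpha\le t\beta$ holds [3]. On the other hand, the examples in [1] that nearly attain (1) are collections of linear subspaces. This suggests a question: *which hosts behave like trees, and which behave like vector spaces? In particular, is the bound polynomial for planar hosts?*

**Theorem 1.** *If the host embeds in a surface of Euler genus $g$, then every non-empty family $\mathcal H$ of spanning sets satisfies*

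$$|\mathcal A\cap\mathcal I(\mathcal H)|\le 2^{g+1}m^2|\mathcal H|.\tag{2}$$

*If the host is planar, then $|\mathcal A\cap\mathcal I(\mathcal H)|\le12r^2|\mathcal H|$.*

Let us note that the exponent of $|\mathcal H|$ cannot be lowered. Indeed, the single edges of the planar graph $K_{2,j}$, $j\ge2$, form a collection with $\alpha=2^j+j$ and $\beta=j2^{j-1}$. The single edges of a cycle give $\alpha=(r-1)\beta/2$, so a factor growing with $r$ is also needed.

A graph is an *apex graph* if deleting some vertex makes it planar. Classes excluding an apex minor include those of bounded genus and those of bounded treewidth, as well as the $K_5$-minor-free and the $K_{3,j}$-minor-free graphs.

**Theorem 2.** *For every apex graph $M$ there is a constant $c$ such that, whenever the host has no $M$-minor, every non-empty family $\mathcal H$ of spanning sets satisfies*

$$|\mathcal A\cap\mathcal I(\mathcal H)|\le r^{c}|\mathcal H|^2.\tag{3}$$

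Neither bound involves $n$, and the exponent of $|\mathcal H|$ does not depend on $g$ or $M$. Some restriction on the host is necessary. Let $k\times K_l$ denote the disjoint union of $k$ cliques of size $l$.

**Theorem 3.** *For all $k,l\ge2$ there are $n=kl$ graphs on $r=2^kkl+1$ vertices for which $\mathcal B$ is the edge set of $k\times K_l$. In particular, $\alpha=l^k$ and $\beta=k\binom l2$.*

For $l=2^{\lceil\sqrt k\rceil}$ and $k\to\infty$, this gives

$$\alpha=\beta^{(1/2-o(1))\log t}=(n\beta)^{(1/3-o(1))\log t}.$$

These are the exponents reached with subspaces in [1]. For $l=2^k$ we get $\alpha=2^{k^2}$, while $r$, $n$ and $\beta$ are all $2^{O(k)}$.

The last example persists for hosts of maximum degree three. Expand each vertex into a path with one vertex per incident edge, and add the edges of these paths to every $E_i$. This preserves $\mathcal A$ and $\mathcal B$ and at most squares $r$. Hence sparsity alone does not explain Theorems 1 and 2.

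We do not settle the question for proper minor-closed classes that contain all apex graphs.

### 1.2 Generating minimal spanning collections

As in [1], we consider the following problem.

> $GEN(\mathcal B,\mathcal H)$: given $E_1,\dots,E_n$ and $\mathcal H\subseteq\mathcal B$, output a member of $\mathcal B\setminus\mathcal H$ or report that there is none.

*Dualization* is the analogous problem of extending a given subfamily of $\mathcal I(\mathcal H)$, for an explicit hypergraph $\mathcal H$. We write $N$ for the input size. The Exponential Time Hypothesis (ETH) [15] implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

**Theorem 4.** *(i) For hosts excluding a fixed apex minor, $GEN(\mathcal B,\mathcal H)$ can be solved in polynomial time with polynomially many dualization calls for $\mathcal H$. Conversely, dualization reduces to the case in which the host is a star.*

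*(ii) For arbitrary hosts, $GEN(\mathcal B,\mathcal H)$ cannot be solved in time $N^{o(\log N)}$ unless ETH fails, even if all members of $\mathcal H$ are pairs.*

To see (i), we use the reduction of [1, Section 1.2]. The case $\mathcal H=\emptyset$ is solved greedily. Otherwise, list the members of $\mathcal I(\mathcal H)$ one at a time. A spanning member contains a new minimal spanning set, and if no member is spanning then $\mathcal H=\mathcal B$. Every non-spanning member belongs to $\mathcal A$, so (3) bounds the number of calls.

For the converse, take a star with one edge for each hyperedge of a given hypergraph. Let $E_i$ consist of the edges whose hyperedges contain $i$. Then $\mathcal B$ is the family of minimal transversals, which are the complements of the maximal independent sets. Part (ii) is proved in Section 3.

Dualization can be solved in time $N^{o(\log N)}$ [13]. So, under ETH, part (i) cannot extend to all hosts. A recent algorithm [19] for dualization runs in time $N^{O(\sqrt{\log N/\log\log N})}$, and (i) transfers this bound to apex-minor-free hosts. For these hosts polynomial time is ruled out under ETH by [17]. However, it is attained when the members of $\mathcal H$ have bounded size, by (i) and [8], in contrast with (ii).

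### 1.3 Building cuts from few switching classes

A *cut* of $G$ is the set $\delta(W)$ of edges with exactly one end in some $W\subseteq R$. Two edge sets are *equivalent* if their symmetric difference is a cut. The equivalence classes are the switching classes of signed graph theory, and we simply call them *classes*.

Fix $\mathcal H$ and put $\mathcal S=\mathcal A\cap\mathcal I(\mathcal H)$. Our bounds are trivial if $|\mathcal S|\le1$, so assume $|\mathcal S|\ge2$. For each $A\in\mathcal S$ fix a non-empty cut $C_A$ disjoint from $E(A)$. Call an edge set *shared* if it lies in $C_A\cap C_{A'}$ for two distinct $A,A'\in\mathcal S$. The empty set is shared, and a subset of $C_A$ that is not shared determines $A$.

**Lemma 1.** *No cut $C_A$ is shared, and every class contains at most $|\mathcal H|$ shared sets.*

The plan is to assemble each $C_A$ from single edges while visiting only a few classes. At some step the set being assembled stops being shared, and that step identifies $A$.

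Let $\Sigma$ be a set of classes. Recursively, call an edge set *$\Sigma$-built* if its class belongs to $\Sigma$, and it either has at most one edge or is the disjoint union of two non-empty $\Sigma$-built sets.

**Lemma 2.** *For every apex graph $M$ there is a constant $c'$ with the following property. Every connected $M$-minor-free graph on $r\ge2$ vertices has a set $\Sigma$ of at most $r^{c'}$ classes such that all its cuts are $\Sigma$-built.*

These lemmas imply Theorem 2. For $A\in\mathcal S$, take a minimal subset of $C_A$ that is $\Sigma$-built and not shared. It determines $A$. It is either a single edge or the union of two shared sets with classes in $\Sigma$. Hence

$$|\mathcal S|\le m+(|\Sigma||\mathcal H|)^2.\tag{4}$$

Both lemmas are proved in Section 4.

### 1.4 Related work

Inequality (1) was extended to products of lattices in [2]. Polynomial bounds of this kind are known for partial transversals [3], and for other monotone inequalities, see [9]. We know of no earlier improvement of (1) for planar hosts.

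Collections of graphs are also studied under the name *hedge graphs*, mainly in connection with minimum cuts [12,14]. See [4] for their polymatroids. The closest precedent for Theorems 3 and 4(ii) is the padding gadget of Jaffke, Lima, Masařík, Pilipczuk and Souza [16]. In our terms, it realizes $k\times K_l$ on $k^{O(k)}l^{O(1)}$ vertices, which already gives a superpolynomial gap. We borrow their idea of iterating a translation until a special vertex is reached. Our variant lowers $k^{O(k)}$ to $2^kk$, and so attains the order of the exponent in (1).

Our main contribution is the upper bounds, which use several known tools. Counting by common initial segments is familiar from regular Boolean functions [5]. Homology classes are a standard device for cuts on surfaces [11]. Lemma 2 rests on the structure theorem of Dvořák and Thomas [7] and on Eppstein's diameter–treewidth theorem [10]. The charts of Section 4 are graph decompositions in the sense of [6], subject to extra conditions.

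## 2 Hosts on surfaces

**Proof of Theorem 1.** We may assume that $g$ is the least possible Euler genus, so that the embedding is cellular [18]. It has $\phi=m-r+2-g\le m$ faces. Let $G^*$ be the dual multigraph, with the same edge set $E$. For $F\subseteq E$, let $\partial F$ be the set of vertices of $G^*$ having odd degree in $F$.

Every facial walk crosses every cut an even number of times. Hence the cuts of $G$ form a subspace of the binary cycle space of $G^*$. These two spaces have dimensions $r-1$ and $m-\phi+1=r-1+g$. Consequently, the sets $F$ with a prescribed value of $\partial F$ occupy at most $2^g$ classes.

For $A\in\mathcal S$, all degrees of $C_A$ in $G^*$ are even. List its edges by following Euler tours of its components, one after another. Let $F$ be the longest shared initial segment. By Lemma 1, $F\neq C_A$, so there is a next edge $e$. The set $F\cup\{e\}$ is not shared, and thus the pair $(F,e)$ determines $A$.

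Either $\partial F$ is empty, or it consists of two vertices, one of which is an end of $e$ in $G^*$. This leaves at most $m+2m(\phi-1)\le2m\phi$ possibilities for $(\partial F,e)$. For each of them, Lemma 1 allows at most $2^g|\mathcal H|$ shared sets $F$. Therefore

$$|\mathcal S|\le2^{g+1}m\phi\,|\mathcal H|,$$

which gives (2). In the planar case, $m\le3r$ and $\phi\le2r$. $\square$

## 3 A lower bound for $|\mathcal A|$

### 3.1 A graph example

**Proof of Theorem 3.** Let

$$R=\bigl(\{0,1\}^k\times\{0,\dots,kl-1\}\bigr)\cup\{*\}.$$

A pair $(u,y)$ with an integer $y$ outside $\{0,\dots,kl-1\}$ will denote the vertex $*$. For $1\le i\le k$ and $0\le j<l$, let $E_{ij}$ consist of the edges joining

$$(u,y)\quad\text{and}\quad(u+\mathbf e_i,\;y+j),\qquad u_i=0,\ y\in\mathbb Z,$$

where $\mathbf e_i$ is the $i$-th unit vector. Loops and repeated edges are discarded.

Let $j\neq j'$ and $u_i=0$. In $E_{ij}\cup E_{ij'}$, the vertex $(u,y)$ is connected to $(u,y+j-j')$. Repeating this step leads to $*$. Each vertex $(u+\mathbf e_i,y)$ is connected to $(u,y-j)$, and hence also to $*$. Thus every pair $\{(i,j),(i,j')\}$ is spanning.

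Now take any $x\in\{0,\dots,l-1\}^k$, and consider

$$W_x=\Bigl\{\bigl(u,\ \textstyle\sum_iu_ix_i\bigr)\ \Big|\ u\in\{0,1\}^k\Bigr\}.$$

This set does not contain $*$. Each of its vertices meets exactly one edge of $E_{ix_i}$, whose other end also lies in $W_x$. Therefore $\{(i,x_i)\mid1\le i\le k\}$ is not spanning. Every set containing none of the above pairs lies in such a set, so those pairs are exactly the members of $\mathcal B$. $\square$

### 3.2 Hardness of generation

**Proof of Theorem 4(ii).** Take a 3-CNF formula with $k^2$ variables and $k^{O(1)}$ clauses. Divide its variables into $k$ groups of size $k$. Put $l=2^k$, and regard $(i,j)$ as the $j$-th truth assignment to group $i$.

For each clause take a copy of the vertex set of Section 3.1, and identify the vertices $*$ of all copies. If $(i,j)$ makes a literal of the clause true, let $E_{ij}$ join $*$ to every other vertex of that copy. Otherwise, define $E_{ij}$ on that copy as before.

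Let $\mathcal H$ consist of the pairs $\{(i,j),(i,j')\}$ with $j\ne j'$. Each of them is spanning. A set containing none of them is a partial assignment. By Section 3.1, it connects the copy of a clause if and only if it makes a literal of that clause true.

We first test whether a singleton is spanning, in which case the formula is satisfiable. If none is, then $\mathcal H\subseteq\mathcal B$, with equality exactly when the formula is unsatisfiable. The instance is constructed in time $2^{O(k)}$. An $N^{o(\log N)}$ algorithm would thus decide satisfiability in time $2^{o(k^2)}$. $\square$

## 4 Proofs

**Proof of Lemma 1.** For each $H\in\mathcal H$ fix a spanning tree $T_H\subseteq E(H)$. If $A,A'\in\mathcal S$ are distinct, then $A\cup A'$ properly contains the maximal independent set $A$. So it contains some $H\in\mathcal H$. Every edge of $T_H$ lies in $E(A)$ or in $E(A')$, and hence outside $C_A\cap C_{A'}$. Thus every shared set is disjoint from some $T_H$.

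A spanning tree meets every non-empty cut, which proves the first assertion. It also shows that two equivalent sets disjoint from the same $T_H$ coincide, which proves the second. $\square$

In the rest of this section, implied constants depend only on $M$. We use the following form of [7, Theorem 12]. It is the case of an excluded apex graph, where the theorem permits no apex vertex to have a neighbor outside the apices and vortices.

**Theorem (Dvořák and Thomas).** *For every apex graph $M$ there is a constant $d$ such that every $M$-minor-free graph $G$ has a tree decomposition $(\mathbf T,(R_x))$ and graphs $Q_x\supseteq G[R_x]$ on the vertex sets $R_x$ with the following properties. For adjacent nodes $x,y$, the set $R_x\cap R_y$ is a clique in both $Q_x$ and $Q_y$. Each $Q=Q_x$ has a set $P$ of at most $d$ apices such that $Q-P=Q^0\cup Q^1\cup\dots\cup Q^s$, where $s\le d$ and:*

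*(a) $Q^0$ is empty or embedded in a surface of Euler genus at most $d$, and each triangle of $Q^0$ bounds a face homeomorphic to an open disc.*

*(b) The vortices $Q^1,\dots,Q^s$ are vertex-disjoint and are associated with disjoint closed discs in the surface. Each vortex meets $Q^0$ in vertices $v_1,\dots,v_q$, which occur in this order on the boundary of its disc. The disc is otherwise disjoint from $Q^0$. The vortex has a path decomposition $Y_1,\dots,Y_q$ with $v_j\in Y_j$ and $|Y_j|\le d$.*

*(c) Every neighbor of an apex is an apex or a vortex vertex.*

If $R_x\subseteq R_y$ for adjacent $x,y$, then $R_x$ is a clique of $Q_y$, and $x$ can be merged into $y$. So we may assume that $\mathbf T$ has at most $r$ nodes.

Let us isolate what we need from the pieces $Q_x$. Consider a graph $\Gamma$ with a set $B_z$, called a *bag*, at each node $z$. The elements of the bags are called *points*. They are vertices of $Q$ or auxiliary elements not belonging to $G$. For a point $p$, let $\Gamma_p$ be the subgraph induced by the nodes whose bags contain $p$. Given a 2-coloring $\chi$ of the points, call an edge $zz'$ *active* if $\chi$ is not constant on $B_z\cap B_{z'}$.

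We call this structure a *chart of width $w$* for $Q$ if all degrees and bag sizes are at most $w$, and the following hold.

* **(C1)** Every clique of $Q$ is contained in a bag.
* **(C2)** Every $\Gamma_p$ is connected. The cycles of the graphs $\Gamma_p$ together span a subspace of codimension at most $w$ in the binary cycle space of $\Gamma$.
* **(C3)** For every $\chi$, the active edges form a graph of treewidth at most $w$.

**Lemma 3.** *Every piece $Q=Q_x$ has a chart of width $O(1)$ with $O(r)$ nodes.*

**Proof.** If $Q^0$ has at most four vertices, then $Q$ has bounded size and a single bag suffices. Assume otherwise, and discard empty vortices.

Put a new vertex, the *hub*, in the disc of each vortex, and join it by *spokes* to $v_1,\dots,v_q$. By adding vertices and edges, extend the resulting embedded graph to a simple triangulation $D$ of the surface with $O(r)$ vertices. A triangle of $Q^0$ with no vortex vertex bounds a face containing no vortex disc, and we leave such faces untouched. Let $\Gamma$ be the dual graph of $D$, together with one more node $z_0$ joined to one face at each hub.

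We define the bags in two steps. The *initial bag* of $z_0$ is $P$, and the initial bag of a face contains its three corners. If a face lies at a hub, between the spokes to $v_j$ and $v_{j+1}$ (with cyclic indices), its initial bag also receives $Y_j\cup Y_{j+1}\cup P$. By (c), every vertex and every edge of $Q$ lies in an initial bag.

For each point, the nodes whose initial bags contain it induce a connected graph:

* The faces around a vertex of $D$ form a cycle.
* A vortex vertex occupies consecutive sectors around its hub. If it is $v_j$, these sectors include the faces at its own spoke.
* An apex occupies $z_0$ and all faces at the hubs.

Next, let $U$ consist of the apices, the vortex vertices, and their neighbors in $Q$. By Euler's formula and (b), every subgraph of $Q$ has bounded average degree. So we can order $U$ in such a way that each vertex has $O(1)$ later neighbors in $Q[U]$. Obtain $B_z$ from the initial bag of $z$ by adding these later neighbors for each of its members in $U$. Degrees and bag sizes are $O(1)$.

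*Verification of (C1).* A clique containing an apex or a vortex vertex lies in $U$. It is therefore contained in $B_z$ whenever its earliest vertex is in the initial bag of $z$.

Any other clique is a clique of $Q^0$ with no vortex vertex. If it has at most three vertices, it lies on a face of $D$. It cannot have four, since by (a) the four triangles would bound faces that close up to a sphere, forcing $Q^0=K_4$.

*Verification of (C2).* In the second step, a point $p$ acquires the initial node sets of its earlier neighbors. Each of these is connected, and meets the initial node set of $p$ because every edge lies in an initial bag. So $\Gamma_p$ is connected.

By the dimension count of Section 2, the cycles around the vertices of $D$ span a subspace of codimension at most $d$ in the cycle space of the dual of $D$. Adding $z_0$ raises the codimension by at most $d$.

*Verification of (C3).* Call a face *near* if one of its corners is a hub or belongs to $U$, and *far* otherwise. Every point that we added to the corners of a face belongs to $U$. Hence the bag of a far face consists of its corners, and meets the bag of an adjacent face exactly in the ends of their common edge. A 2-colored triangle has zero or two bichromatic sides, so a far face meets zero or two active edges.

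Delete $z_0$ from the graph of active edges. What remains consists of cycles, isolated nodes, and a subdivision of a multigraph $\Gamma'$ on the near faces. This multigraph is drawn along the dual edges of $D$. Add to it the hubs and the vertices of $U\cap V(D)$, each joined to the faces around it. This creates no crossing.

By (c), every vertex of $U\cap V(D)$ is a vortex vertex or is adjacent to one in $Q^0$. So every vertex of the enlarged graph is within distance five of a hub. Its components thus have diameter $O(1)$ and Euler genus at most $d$. Graphs of bounded genus and diameter have bounded treewidth [10]. Subdividing edges and restoring the cycles, the isolated nodes and $z_0$ keeps the treewidth bounded. $\square$

**Proof of Lemma 2.** Fix a chart of width $w=O(1)$ for each piece. For $\chi:R\to\mathbb F_2$, write $\delta\chi$ for the cut between the two colors. We extend $\chi$ by zero to auxiliary points.

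Root $\mathbf T$, and assign each edge of $G$ to the highest node $x$ for which $R_x$ contains both its ends. Let $E^x$ be the set of edges assigned to $x$ or to its descendants.

Fix $x$, and let $\Gamma$ be its chart. The *blocks* of $x$ are the single edges assigned to $x$ and the sets $E^y$ for the children $y$ of $x$. Together with the *remainder* $E\setminus E^x$, they partition $E$. A vertex outside $R_x$ is incident with only one of these parts. The vertices of $R_x$ incident with any one part form a clique of $Q_x$.

Using (C1), place each part at a node of $\Gamma$ whose bag contains this clique. Let $z^*$ be the node of the remainder. For each node $z$, fix an order of the blocks placed at $z$, and let $J_z$ be their union.

We define $\Sigma$ to consist of the classes of the empty set, of the single edges, and of the following sets, over all $x$ and $\chi$:

1. the sets $\delta\chi\cap J$, where $J$ is the union of an initial segment of the blocks at some node $z$;
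2. the sets $F(\chi,Z)=\delta\chi\cap\bigcup_{z\in Z}J_z$, where $Z\subseteq V(\Gamma)$ is left by at most $w(w+1)$ active edges.

*Every cut is $\Sigma$-built.* We show by induction from the leaves of $\mathbf T$ that $\delta\chi\cap E^x$ is $\Sigma$-built. The intersection of $\delta\chi$ with each block of $x$ is $\Sigma$-built, trivially or by induction. Adding blocks one at a time and using the sets of type 1, we see that each $\delta\chi\cap J_z$ is $\Sigma$-built.

The graph of active edges has treewidth and maximum degree at most $w$. Therefore $V(\Gamma)$ can be assembled from single nodes by disjoint unions of two sets, with at most $w(w+1)$ active edges leaving each intermediate set. To see this, take a rooted binary tree decomposition of width at most $w$, and put each node of $\Gamma$ at the highest bag containing it. Working upwards, unite the sets of the children, and then add the nodes put at the current bag one at a time. Every active edge leaving the resulting set has an end in the current bag.

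The sets of type 2 now show that $F(\chi,V(\Gamma))=\delta\chi\cap E^x$ is $\Sigma$-built. At the root of $\mathbf T$ this set is $\delta\chi$.

*Counting the classes of type 1.* For each $x$ there are at most $m+r$ choices of $J$. Every vertex incident with both $J$ and $E\setminus J$ lies in $B_z$. Suppose that $\chi$ and $\chi'$ agree on $B_z$, and let $W$ be the set of vertices incident with $J$ on which they differ. Then the symmetric difference of $\delta\chi\cap J$ and $\delta\chi'\cap J$ is $\delta(W)$. So each $J$ contributes at most $2^w$ classes.

*Counting the classes of type 2.* Fix $x$. By (C2), choose at most $w$ *extra cycles* which, with the cycles of the graphs $\Gamma_p$, span the cycle space of $\Gamma$. Also fix a reference point in every non-empty set $B_z\cap B_{z'}$ with $zz'\in E(\Gamma)$.

Given $(\chi,Z)$, put $\chi_z=\chi$ for $z\in Z$, and $\chi_z=0$ otherwise. For an edge $e=zz'$ of $\Gamma$, write

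$$\chi_z+\chi_{z'}=\theta(e)+h_e\qquad\text{on }B_z\cap B_{z'},$$

where $\theta(e)\in\mathbb F_2$ is the value at the reference point. If the intersection is empty, put $\theta(e)=0$. The function $h_e$ vanishes unless $e$ is active and leaves $Z$.

The *record* of $(\chi,Z)$ consists of the functions $h_e$, the sums of $\theta$ over the extra cycles, and the restriction of $\chi_{z^*}$ to $B_{z^*}$. The number of records is at most

$$\bigl(1+2^w|E(\Gamma)|\bigr)^{w(w+1)}\,4^w=r^{O(1)}.$$

It remains to show that the record determines the class of $F(\chi,Z)$.

Take two pairs with the same record. Let $\psi_z$ be the sum of their functions $\chi_z$, and let $\vartheta$ be the sum of their functions $\theta$. The functions $h_e$ cancel, so

$$\psi_z(p)+\psi_{z'}(p)=\vartheta(zz')\qquad\text{for every edge }zz'\text{ of }\Gamma_p.\tag{5}$$

Hence $\vartheta$ sums to zero over every cycle of every $\Gamma_p$. It also sums to zero over the extra cycles, and therefore over all cycles of $\Gamma$. Thus there is a function $\eta:V(\Gamma)\to\mathbb F_2$ with $\vartheta(zz')=\eta(z)+\eta(z')$ on all edges.

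By (5) and the connectivity of $\Gamma_p$, the value

$$\Psi(p)=\psi_z(p)+\eta(z),\qquad p\in R_x\cap B_z,$$

does not depend on $z$. For a vertex $p\notin R_x$ incident with a block placed at $z$, define $\Psi(p)$ by the same formula. For a vertex $p\notin R_x$ incident with the remainder, put $\Psi(p)=\eta(z^*)$.

On the vertices of a block placed at $z$, the functions $\Psi$ and $\psi_z$ differ by a constant. So, within that block, $\delta\Psi$ coincides with the symmetric difference of the two sets $F(\chi,Z)$. On the vertices of the remainder $\Psi$ is constant, since $\psi_{z^*}$ vanishes on $B_{z^*}$. The symmetric difference is therefore exactly the cut $\delta\Psi$, and the two sets are equivalent.

Summing over the at most $r$ nodes of $\mathbf T$ gives $|\Sigma|=r^{O(1)}$. $\square$

## 5 Collections with several components

The functions of [1, Section 2.6] may also be given a lower threshold. Let $1\le\kappa<r$, and call $X$ *feasible* if $(R,E(X))$ has at most $\kappa$ components. This corresponds to the threshold $r-\kappa$. Let $\mathcal A$ now denote the family of maximal infeasible sets.

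**Theorem 5.** *For every non-empty family $\mathcal H$ of feasible sets, Theorems 1 and 2 remain valid when $|\mathcal H|$ on the right-hand sides is replaced by $h=(2\kappa)^\kappa|\mathcal H|$. The constant $c$ can be chosen independently of $\kappa$.*

In particular, the bounds remain polynomial for $\kappa=O(\log r/\log\log r)$.

**Proof.** Again let $\mathcal S=\mathcal A\cap\mathcal I(\mathcal H)$, and assume $|\mathcal S|\ge2$. For $H\in\mathcal H$ fix a forest $T_H\subseteq E(H)$ on $R$ with at most $\kappa$ components. For $A\in\mathcal S$ choose $\kappa$ components $W_1,\dots,W_\kappa$ of $(R,E(A))$, noting that at least one component is left over. Put

$$L_j(A)=\delta(W_1)\cup\dots\cup\delta(W_j),\qquad 0\le j\le\kappa.$$

Call a set *shared* if it lies in $L_\kappa(A)\cap L_\kappa(A')$ for distinct $A,A'\in\mathcal S$. As in Lemma 1, every shared set is disjoint from some $T_H$.

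If $T_H$ is disjoint from $L_j(A)$, then $W_1,\dots,W_j$ are unions of components of $T_H$. Hence $L_\kappa(A)$ is not shared. Let $j$ be least such that $L_j(A)$ is not shared, and put $L_A=L_{j-1}(A)$ and $C_A=\delta(W_j)$.

For any fixed class, there are at most $h$ pairs $(L_A,F)$ such that $F$ lies in that class and $L_A\cup F$ is shared. Indeed, there are $|\mathcal H|$ choices of a forest disjoint from $L_A\cup F$. The set $L_A$ is determined by one of at most $\kappa^\kappa$ partitions of its components. Finally, at most $2^{\kappa-1}$ cuts are disjoint from the forest, and so at most that many members of the class are.

Now repeat the arguments of Sections 2 and 1.3 for the subsets $F\subseteq C_A$, replacing "$F$ is shared" by "$L_A\cup F$ is shared". This condition holds for $F=\emptyset$ and fails for $F=C_A$.

On a surface, $A$ is determined by the pair $(L_A,F)$ and the next edge $e$, which gives $|\mathcal S|\le2^{g+1}m\phi\,h$. For an $M$-minor-free host, $A$ is determined either by $(L_A,\emptyset)$ and one edge, or by two of the above pairs with classes in $\Sigma$. This gives $|\mathcal S|\le mh+(|\Sigma|h)^2$. $\square$

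We close by indicating where the argument stops. If an apex is adjacent to all vertices of a large grid and has the opposite color, then placing it in the bags of the grid faces makes every dual edge active, and (C3) fails. It remains open whether $\alpha$ is polynomial in $r$, $n$ and $\beta$ when the host is itself an apex graph.

## References

[1] E. Boros, K. Elbassioni, V. Gurvich and L. Khachiyan, An inequality for polymatroid functions and its applications, *Discrete Applied Mathematics* **131** (2003) 255–281.

[2] E. Boros, K. Elbassioni, V. Gurvich and L. Khachiyan, Extending the Balas–Yu bounds on the number of maximal independent sets in graphs to hypergraphs and lattices, *Mathematical Programming* **98** (2003) 355–368.

[3] E. Boros, V. Gurvich, L. Khachiyan and K. Makino, Dual-bounded generating problems: partial and multiple transversals of a hypergraph, *SIAM Journal on Computing* **30** (2001) 2036–2050.

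[4] K. Chandrasekaran, C. Chekuri, W. Wang and W. Zhu, Hedgegraph polymatroids, arXiv:2510.25043.

[5] Y. Crama, Dualization of regular Boolean functions, *Discrete Applied Mathematics* **16** (1987) 79–85.

[6] R. Diestel, R. W. Jacobs, P. Knappe and J. Kurkofka, Canonical graph decompositions via coverings, arXiv:2207.04855.

[7] Z. Dvořák and R. Thomas, List-coloring apex-minor-free graphs, arXiv:1401.1399.

[8] T. Eiter and G. Gottlob, Identifying the minimal transversals of a hypergraph and related problems, *SIAM Journal on Computing* **24** (1995) 1278–1304.

[9] K. Elbassioni, Dual bounded generation: polynomial, second-order cone and positive semidefinite matrix inequalities, arXiv:2407.02201.

[10] D. Eppstein, Diameter and treewidth in minor-closed graph families, *Algorithmica* **27** (2000) 275–291.

[11] J. Erickson, K. Fox and A. Nayyeri, Global minimum cuts in surface embedded graphs, in *Proc. SODA 2012*.

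[12] F. V. Fomin, P. A. Golovach, T. Korhonen, D. Lokshtanov and S. Saurabh, Fixed-parameter tractability of Hedge Cut, arXiv:2410.17641.

[13] M. L. Fredman and L. Khachiyan, On the complexity of dualization of monotone disjunctive normal forms, *Journal of Algorithms* **21** (1996) 618–628.

[14] M. Ghaffari, D. R. Karger and D. Panigrahi, Random contractions and sampling for hypergraph and hedge connectivity, in *Proc. SODA 2017*, 1101–1114.

[15] R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, *Journal of Computer and System Sciences* **62** (2001) 367–375.

[16] L. Jaffke, P. T. Lima, T. Masařík, M. Pilipczuk and U. S. Souza, A tight quasi-polynomial bound for Global Label Min-Cut, in *Proc. SODA 2023*; arXiv:2207.07426.

[17] Y. Kobayashi, K. Kurita and K. Wasa, An ETH-based quasipolynomial lower bound for Dualization, arXiv:2610.11473.

[18] B. Mohar and C. Thomassen, *Graphs on Surfaces* (Johns Hopkins University Press, 2001).

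[19] Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time, arXiv:2612.11633.
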